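# SIGN SEQUENCES OF PRINCIPAL MINORS AND THE Q-PROPERTY IN LINEAR COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

A real $n\times n$ matrix has sign sequence $(\epsilon_0,\dots,\epsilon_n)$, where $\epsilon_0=1$ and $\epsilon_j=\pm1$, if all its principal minors of order $j$ have sign $\epsilon_j$. Exact order matrices have sign sequences with at most two changes of sign. We determine all sign sequences for which the $Q$-matrices are precisely the matrices of degree $\pm1$: they are those in which no four consecutive terms read $+--+$ or $-++-$. For these sequences, whatever the number of sign changes, we give an explicit test for the $Q$-property and show that every $Q$-matrix has a right-hand side with a unique, nondegenerate solution. We also prove, with no restriction on its size, that an exact order matrix is a $Q$-matrix if and only if its degree is nonzero.

## 0. Notation

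Let $V=\{1,\dots,n\}$. For $J\subseteq V$ we write $\bar J=V\setminus J$, $J+i=J\cup\{i\}$ and $J-i=J\setminus\{i\}$. The submatrix of $A\in R^{n\times n}$ with rows $J$ and columns $K$ is $A_{JK}$, and $A_{JJ}^{-1}$ means $(A_{JJ})^{-1}$. We put $\Delta_J=\det A_{JJ}$, with $\Delta_\emptyset=1$, and denote the Schur complement of $A_{JJ}$ in $A$ by $A/J$. Inequalities between vectors or matrices are entrywise. The unit vectors are $e_i$, and $e$ is the vector of ones. A signature matrix is a diagonal matrix with diagonal entries $\pm1$.

## 1. Introduction

The linear complementarity problem LCP$(q,A)$ asks for $w,z\in R^n$ with

$$w-Az=q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0.$$

We write $A\in Q$ if it has a solution for every $q$. Matrices with all principal minors positive ($P$-matrices) are in $Q$ (Samelson, Thrall and Wesler 1958). A matrix with all principal minors negative (an $N$-matrix) is in $Q$ unless $A<0$ (Saigal 1972).

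Mohan, Parthasarathy and Sridhar (1994) call $A$ a *$P$-matrix of exact order $k$* if its principal minors of orders $1,\dots,n-k$ are positive and the larger ones are negative. Reversing both signs defines the *$N$-matrices of exact order $k$*. Their main result, Theorem 4.9, treats $k=2$ and $n\ge5$. It says that such a matrix with positive game value is in $Q$ exactly when either none or two of its principal submatrices of order $n-1$ have a negative inverse.

Sridhar (1996) then proved that a matrix of exact order $k$ with $n\ge k+3$ is in $Q$ if and only if its degree is $\pm1$. He also described the exact order 2 matrices through their inverses. His theorem is the closest earlier result that we know. Our purpose is to find its full range of validity among matrices whose principal minors are nonzero and have signs depending only on their order.

DEFINITION 1.1. Let $\epsilon=(\epsilon_0,\dots,\epsilon_n)\in\{\pm1\}^{n+1}$ with $\epsilon_0=1$. The matrix $A$ has *sign sequence* $\epsilon$ if $\operatorname{sgn}\Delta_J=\epsilon_{|J|}$ for all $J\subseteq V$. An integer $t\in\{1,\dots,n\}$ is a *change* if $\epsilon_t\ne\epsilon_{t-1}$. A *block* is a maximal set $B=\{u,u+1,\dots,v\}$ of consecutive changes. It is *short* if $u=v$ and *long* otherwise. We call $\epsilon$ *admissible* if no four consecutive terms read $+--+$ or $-++-$. Equivalently, any three consecutive integers meet at most one block.

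EXAMPLE 1.1. Let $1\le k<n$. A $P$-matrix of exact order $k$ has the single change $n-k+1$. An $N$-matrix of exact order $k$ has the changes $1$ and $n-k+1$, so its sequence is admissible unless $n=k+2$. These account for $2n-2$ sequences. The number of admissible sequences is exponential in $n$, since any set of multiples of 3 in $V$ can serve as the set of changes.

Our main result is Theorem 4.2: *every $Q$-matrix with sign sequence $\epsilon$ has degree $\pm1$ if and only if $\epsilon$ is admissible*. For admissible $\epsilon$, Theorem 4.1 decides the $Q$-property and gives the degree explicitly. In particular, $A\notin Q$ exactly when there are a block $\{u,\dots,v\}$ and sets $K,I$ with

$$|K|=u,\quad A_{KK}^{-1}<0,\qquad |I|=v-1,\quad A/I<0.$$

In §2 we collect the tools. In §3 we attach an invariant to each block and use it to sort the subproblems of the LCP into three types. The main theorems are proved in §4. In §5 we return to exact order matrices and settle the inadmissible case $n=k+2$. Lemke's algorithm is discussed in §6.

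## 2. Preliminaries

Throughout, $A$ has a sign sequence $\epsilon$. Admissibility is not needed in this section. We use three published results.

THEOREM 2.1 (Samelson, Thrall and Wesler 1958). *If $M$ is a $P$-matrix, then LCP$(q,M)$ has exactly one solution for each $q$.*

LEMMA 2.1 (Mohan and Sridhar 1992). *If all principal minors of $M$ of orders one, two and three are negative, then there is a vector $x$ with entries $\pm1$ such that $\operatorname{sgn}m_{ij}=-x_ix_j$ for all $i,j$.*

For $M$ of order one or two the lemma is immediate. The next theorem combines the orthogonality axioms and the Farkas lemma for oriented matroids, in the uniform case.

THEOREM 2.2 (Bland and Las Vergnas 1978; see Björner et al. 1999, §3.4). *Let $D$ be a finite set and $1\le\rho<|D|$. Attach a vector $x\in\{\pm1\}^X$ to each $X\subseteq D$ with $|X|=\rho+1$, and a vector $y\in\{\pm1\}^Y$ to each $Y\subseteq D$ with $|Y|=|D|-\rho+1$. Call $X$ and $Y$ orthogonal if $x_iy_i$ takes both signs on $X\cap Y$. Suppose this holds whenever $|X\cap Y|\le3$. Then it holds for all pairs, and each element of $D$ lies in an $X$ with $x$ constant or in a $Y$ with $y$ constant.*

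For $I\subseteq K\subseteq V$, the *face* $G=[I,K]$ is the family $\{J:I\subseteq J\subseteq K\}$. Put $D(G)=K\setminus I$ and $\dim G=|D(G)|$. The matrix of the face is $A_G=A_{KK}/I$, indexed by $D(G)$. The principal minors of order $j$ have sign

$$\epsilon_{|I|}\epsilon_{|I|+j}\ \text{ in }A_G,\qquad \epsilon_{|K|}\epsilon_{|K|-j}\ \text{ in }A_G^{-1}.\tag{2.1}$$

For $J\in G$, the matrix $A_{[I,J]}$ is a principal submatrix of $A_G$, with Schur complement $A_{[J,K]}$. Likewise $A_{[J,K]}^{-1}$ is a principal submatrix of $A_G^{-1}$, with Schur complement $A_{[I,J]}^{-1}$.

We call $J\in G$ a *basis* of a solution $(w,z)$ of LCP$(q,A_G)$ if $w_{J\setminus I}=0$ and $z_{K\setminus J}=0$. Each $J$ is a basis of at most one solution. The bases of one solution form a face, the *face of the solution*. Let $\mathcal B_G(q)$ be the set of bases of all solutions.

A solution is *nondegenerate* if it has only one basis, and $q$ is nondegenerate if all its solutions are. Such $q$ are dense, and

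$$\delta(G)=\sum_{J\in\mathcal B_G(q)}\epsilon_{|J|}$$

is the same for all of them. It equals $\epsilon_{|I|}\deg A_G$, where $\deg$ is the degree of the LCP map and the empty matrix has degree 1. Nonzero degree implies the $Q$-property. See Cottle, Pang and Stone (1992, Chapter 6).

Let $H=[I',K']\subseteq G$. Eliminating the variables $z_{I'\setminus I}$ and discarding the rows $K\setminus K'$ defines a linear map $\pi_H:R^{D(G)}\to R^{D(H)}$ of right-hand sides. It annihilates $A_Ge_j$ for $j\in I'\setminus I$ and $e_j$ for $j\in K\setminus K'$. For $j\in D(H)$ it sends $e_j$ to $e_j$ and $A_Ge_j$ to $A_He_j$. Hence

$$H\cap\mathcal B_G(q)\subseteq\mathcal B_H(\pi_Hq).\tag{2.2}$$

The following local description is standard; compare Howe and Stone (1983).

LEMMA 2.2. *Let $H_1,\dots,H_s$ be the faces of the solutions of LCP$(q,A_G)$. For all $p$ near $q$,*

$$\mathcal B_G(p)=\bigcup_{l}\mathcal B_{H_l}(\pi_{H_l}p).$$

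*If $p$ is also nondegenerate, then so is each $\pi_{H_l}p$, and the sum of $\epsilon_{|J|}$ over $J\in H_l\cap\mathcal B_G(p)$ is $\delta(H_l)$.*

PROOF. Complementary cones are closed, so $\mathcal B_G(p)\subseteq\mathcal B_G(q)$ for $p$ near $q$. For $J\in H_l$, the basic variables with indices outside $D(H_l)$ are positive at $q$ and remain so at $p$. The other basic variables are those of LCP$(\pi_{H_l}p,A_{H_l})$ for the basis $J$. □

We call $\delta(H_l)$ the *index* of the solution. The indices of all solutions add up to $\delta(G)$.

For $i\in D(G)$, the *lower* and *upper facets* of $G$ in direction $i$ are $G^i_-=[I,K-i]$ and $G^i_+=[I+i,K]$. Put

$$q(G,G^i_-)=e_i,\qquad q(G,G^i_+)=-A_Ge_i.$$

For a facet $F$, LCP$(q(G,F),A_G)$ has an obvious solution whose face is $F$. We call its other solutions the *extra solutions* of $(G,F)$.

LEMMA 2.3. *Let $F$ be a facet of $G=[I,K]$ in direction $i$.*

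(i) *If $J$ is a basis of an extra solution, then its basic variable with index $i$ is positive, and $|J+i|$ is a change.*

(ii) *If moreover a face $H\subseteq G$ contains $J-i$ and $J+i$, then $J$ is a basis of an extra solution of $(H,H\cap F)$.*

(iii) *$K$ is a basis of an extra solution of $(G,G^i_-)$ if and only if $A_G^{-1}e_i\le0$. That solution is nondegenerate if and only if $A_G^{-1}e_i<0$. Similarly, $I$ is a basis of an extra solution of $(G,G^i_+)$ if and only if $A_Ge_i\le0$.*

(iv) *If $(G,F)$ has no extra solution, then for each $p\in R^{D(F)}$ there is a $q$ with $\mathcal B_G(q)=\mathcal B_F(p)$.*

PROOF. In (i) we have $J\notin F$. Cramer's rule gives $z_i=-\Delta_{J-i}/\Delta_J$ if $F$ is lower, and $w_i=-\Delta_{J+i}/\Delta_J$ if $F$ is upper. This number is nonzero and nonnegative, which proves (i). Part (ii) follows from (2.2), and (iii) from the definitions. For (iv), extend $p$ to $\tilde p$ by a zero in position $i$. Then $\pi_F(q(G,F)+\lambda\tilde p)=\lambda p$, and Lemma 2.2 applies for small $\lambda>0$. □

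Part (iv) is a form of the reduction of Murty (1972) that Mohan, Parthasarathy and Sridhar use in their Theorem 4.8.

REMARK 2.1. The matrix $A^{-1}$ has sign sequence $(\epsilon_n\epsilon_{n-j})_j$. Its changes are the numbers $n+1-t$, with $t$ a change of $\epsilon$, so inversion preserves admissibility. The face $[\bar K,\bar I]$ of $A^{-1}$ has matrix $A_G^{-1}$. Exchanging $w$ with $z$ and replacing $q$ by $-A_G^{-1}q$ takes the basis $J$ to $\bar J$, interchanges upper and lower facets, and preserves extra solutions. In particular $\deg A^{-1}=\epsilon_n\deg A$. By the *mirror image* of a statement we mean the result of applying it to $A^{-1}$.

## 3. Blocks of sign changes

In this section $\epsilon$ is admissible and $B=\{u,\dots,v\}$ is a fixed block.

The bases of a solution are connected by steps that add or remove one index. By Lemma 2.3(i), the numbers $|J+i|$ for the bases $J$ of an extra solution therefore lie in a single block. We call this block the *label* of the solution. Let $\nu(G,F)$ be the sum of the indices of the extra solutions of $(G,F)$ with label $B$.

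Our first lemma separates the contribution of $B$ to the degree from that of the other blocks.

LEMMA 3.1. *There is a function $\gamma$ on faces such that*

$$\gamma([J,J])=2\sum_{t\in B,\ t\le|J|}\epsilon_t,\qquad \gamma(G)=\gamma(F)+\nu(G,F)\ \text{ for every facet }F\text{ of }G.$$

PROOF. Let $F,F'$ be facets of $G$ in different directions $i,j$, and let $E=F\cap F'$. We first prove

$$\nu(G,F)+\nu(F,E)=\nu(G,F')+\nu(F',E).\tag{3.1}$$

For $0<\lambda<1$ put $q_\lambda=(1-\lambda)q(G,F)+\lambda q(G,F')$. One solution of LCP$(q_\lambda,A_G)$ has face $E$. For $J\in G$ put $J_0=J\setminus\{i,j\}$ and $T(J)=\{|J_0|+1,|J_0|+2\}$.

If $J\in\mathcal B_G(q_\lambda)\setminus E$, then $T(J)$ contains a change. Otherwise the matrix of $H=[J_0,J_0\cup\{i,j\}]$ is a $P$-matrix. Now LCP$(\pi_Hq_\lambda,A_H)$ has a nondegenerate solution whose basis is the single member of $H\cap E$. By (2.2) it has another solution with basis $J$, contrary to Theorem 2.1.

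If $J$ and $J'$ differ in one index, then $T(J)\cup T(J')$ consists of at most three consecutive integers and meets at most one block. Hence the face of each solution of LCP$(q_\lambda,A_G)$ is either contained in or disjoint from

$$\mathcal F=\{J\in G\setminus E:\ T(J)\cap B\ne\emptyset\}.$$

Let $s(\lambda)$ be the sum of the indices of the solutions with faces in $\mathcal F$. By Lemma 2.2,

$$s(\lambda)=\sum_{J\in\mathcal F\cap\mathcal B_G(p)}\epsilon_{|J|}\tag{3.2}$$

for all nondegenerate $p$ near $q_\lambda$. Thus $s$ is locally constant, and so constant, on $(0,1)$.

Take $\lambda$ small and then $p$ sufficiently near $q_\lambda$. Apply Lemma 2.2 at $q(G,F)$. The terms of (3.2) with $J\notin F$ come from the extra solutions of $(G,F)$. A basis $J$ of such a solution lies in $\mathcal F$ exactly when $|J+i|\in B$, so these terms sum to $\nu(G,F)$.

The terms with $J\in F$ come from $\mathcal B_F(\pi_Fp)$, and $\pi_Fp$ is near $\lambda q(F,E)$. By Lemma 2.2 for $F$, they sum to $\nu(F,E)$. So $s$ equals the left side of (3.1). Taking $\lambda$ near 1 gives the right side.

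We now define $\gamma$ by induction on dimension, checking that all facets give the same value. Let $G=[I,K]$ have dimension one. If $|K|\notin B$, the two vertices have the same value and both numbers $\nu$ vanish. If $|K|=t\in B$, then $A_G$ is a negative scalar, and $\nu$ is $\epsilon_t$ for the lower facet and $-\epsilon_t$ for the upper one. Both give $\gamma(G)=\gamma([I,I])+\epsilon_t$.

In higher dimension, facets in different directions give the same value by (3.1) and induction. Two opposite facets are compared through a third. □

DEFINITION 3.1. The face $G=[I,K]$ is

- *low* for $B$ if $|I|<u$ and no $K'\in G$ has $|K'|=u$ and $A_{[I,K']}^{-1}<0$;
- *high* for $B$ if $|K|\ge v$ and no $I'\in G$ has $|I'|=v-1$ and $A_{[I',K]}<0$;
- *inside* $B$ if it is neither low nor high.

When $|I|<u$, a set $K'$ violating the first condition is a *witness*. Low and high are mirror images of each other.

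For a long block there is a second description of low faces.

LEMMA 3.2. *Let $B$ be long and $G=[I,K]$ with $|I|<u\le|K|$. Then $G$ is low if and only if some $I'\in G$ has $|I'|=u-2$ and $A_{[I',K]}>0$. If $G$ is not low, every $i\in D(G)$ lies in a witness.*

PROOF. If $|I|=u-1$, every $I+i$ with $i\in D(G)$ is a witness and no such $I'$ exists. So let $\rho=u-1-|I|\ge1$. By admissibility,

$$\epsilon_{u-3}=\epsilon_{u-2}=\epsilon_{u-1}=-\epsilon_u=\epsilon_{u+1},$$

where the first term is omitted if $u=2$.

Let $K',I'\in G$ with $|K'|=u$ and $|I'|=u-2$. By (2.1), Lemma 2.1 applies to $A_{[I,K']}^{-1}$ and to $-A_{[I',K]}$. Thus $A_{[I,K']}^{-1}$ has sign pattern $-xx^T$ and $A_{[I',K]}$ has sign pattern $yy^T$, for sign vectors $x$ on $X=K'\setminus I$ and $y$ on $Y=K\setminus I'$.

We check the hypothesis of Theorem 2.2. The set $Z=X\cap Y=K'\setminus I'$ has at least two elements. Suppose that $|Z|\le3$ and $x_iy_i$ is constant on $Z$. Replacing $A$ by $SAS$ for a signature matrix $S$, we may assume that both $x$ and $y$ are constant on $Z$. Taking principal submatrices on $Z$ gives

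$$A_{[I',\,I'\cup K']}>0,\qquad A_{[I'\cap K',\,K']}^{-1}<0.\tag{3.3}$$

If $|Z|=2$, then $I'\subset K'$, and (3.3) says that a positive matrix has a negative inverse. This is impossible.

Let $|Z|=3$ and $I'\setminus K'=\{l\}$. The principal minors of $M=A_{[I'\cap K',\,I'\cup K']}^{-1}$ of orders $1,2,3$ have signs $-,+,+$. Put $R=M_{ZZ}$ and $P=-M/\{l\}$. Then (3.3) reads $R^{-1}>0$ and $P>0$. The diagonal of $R$ is negative, and so are the principal minors of $P$ of order two. Also $R+P=ab^T$ for some vectors $a,b$.

With $\xi=R^{-1}e>0$ we have $a(b^T\xi)=e+P\xi>0$, so we may take $a>0$. With $\zeta^T=e^TR^{-1}>0$ we have $(\zeta^Ta)b^T=e^T+\zeta^TP>0$, so $b>0$. After a positive scaling of rows and columns, which preserves all these signs, $R=ee^T-P$.

Now $p_{ii}>1$, and $p_{ij}p_{ji}>p_{ii}p_{jj}>1$ for $i\ne j$. Hence $p_{ij}+p_{ji}>2$, so $R+R^T<0$. But for the scaled matrix, $\xi=R^{-1}e>0$ satisfies $\xi^TR\xi=\xi^Te>0$, a contradiction.

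Theorem 2.2 therefore applies. The witnesses are the sets $K'$ with $x$ constant, and $A_{[I',K]}>0$ means that $y$ is constant. By orthogonality these two kinds of sets cannot both occur. Both assertions follow. □

Call a face *active* if it has an extra solution with label $B$ for some lower facet.

LEMMA 3.3. *The face $G=[I,K]$ is low if and only if $|I|<u$ and no face $[I,K']$ with $K'\in G$ is active.*

PROOF. Let $|I|<u$. If $K'$ is a witness, $[I,K']$ is active by Lemma 2.3(iii).

Conversely, choose $K'\in G$ minimal with $H=[I,K']$ active. Lemma 3.1 gives $\gamma([I,J])=0$ for $I\subseteq J\subsetneq K'$. Hence $\nu(H,H^i_-)=\gamma(H)$ for every $i\in D(H)$.

By Lemma 2.3(ii) and minimality, an extra solution of $(H,H^i_-)$ with label $B$ has $K'$ as its only basis. There is thus at most one for each $i$, and its index is nonzero. Since one exists for some $i$, we have $\gamma(H)\ne0$, and so one exists for every $i$. Therefore $|K'|\in B$ and $A_H^{-1}<0$.

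If $|K'|=u$, then $K'$ is a witness. Otherwise $B$ is long. No matrix $A_{[I',K']}$ with $I'\in H$ and $|I'|=u-2$ can be positive, because its inverse is a submatrix of $A_H^{-1}$. By Lemma 3.2, $H$ is not low, so neither is $G$. □

LEMMA 3.4. *Let $B=\{u\}$ be short and put $g=\epsilon_u\gamma$. Then $g(G)$ is $0$, $1$ or $2$ according as $G$ is low, inside or high. Extra solutions with label $B$ are nondegenerate. Their number is $g(G)-g(G^i_-)$ for $(G,G^i_-)$, and $g(G^i_+)-g(G)$ for $(G,G^i_+)$.*

PROOF. All bases of such a solution have the same cardinality, namely $u$ for a lower facet and $u-1$ for an upper one. So the solution is nondegenerate, with index $\epsilon_u$ or $-\epsilon_u$ respectively. This gives the two counts, and with them $g(G^i_-)\le g(G)\le g(G^i_+)$.

At a vertex $[J,J]$, $g$ is 0 if $|J|<u$ and 2 otherwise. Hence $g$ takes values in $\{0,1,2\}$. By the counts, $g(G)=0$ is equivalent to the condition of Lemma 3.3, and $g(G)=2$ to its mirror image. □

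The next lemma holds for blocks of either kind.

LEMMA 3.5. (i) *$G^i_+$ low $\Rightarrow$ $G$ low $\Rightarrow$ $G^i_-$ low, and $G^i_-$ high $\Rightarrow$ $G$ high $\Rightarrow$ $G^i_+$ high.*

(ii) *No face is both low and high.*

(iii) *If $G$ and its facet $F$ are both low or both high, then $(G,F)$ has no extra solution with label $B$.*

PROOF. For short blocks use Lemma 3.4. Let $B$ be long and $G=[I,K]$. By Remark 2.1 it suffices to prove (i) and (iii) for low faces.

(i) The second implication is clear. Suppose $G^i_+$ is low. If $|K|<u$, then $G$ is low by definition. Otherwise the set $I'$ that Lemma 3.2 provides for $G^i_+$ serves for $G$ as well.

(ii) Suppose $G$ is both. Lemma 3.2 gives $I'\in G$ with $|I'|=u-2$ and $A_{[I',K]}>0$. By (i), $[I',K]$ is high. The mirror image of Lemma 3.2 gives $K'\in[I',K]$ with $|K'|=v+1$ and $A_{[I',K']}^{-1}>0$. But a positive matrix of order greater than one cannot have a positive inverse.

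(iii) For a lower facet use Lemma 3.3. Let $F=G^i_+$ be low, and suppose $(w,z)$ is an extra solution with label $B$ and basis $J$. Then $w=A_G(z-e_i)$, $z_i=0$ and $w_i>0$.

Let $A'=SAS$, where $S$ changes the sign of coordinate $i$ only. The matrices of the faces contained in $F$ are unchanged. So $F$ is low for $A'$, and by (i) so is $G$. However,

$$z'=(z+e_i)/w_i,\qquad w'=w/w_i-e_i$$

solves LCP$(e_i,A'_G)$ with basis $J+i$. Thus $G$ is active for $A'$, contrary to Lemma 3.3. □

Call $M$ *semipositive* if $Mz>0$ for some $z\ge0$. Taking $q=-e$ shows that every $Q$-matrix is semipositive.

LEMMA 3.6. *If $B$ is long and $G=[I,K]$ is a face of positive dimension inside $B$, then $A_G$ is not semipositive.*

PROOF. We use induction on $m=\dim G$. Since $G$ is inside $B$, we have $|K|\ge u$ and $|I|\le v-1$. If $m=1$ or $|I|=v-1$, then $A_G<0$. If $|K|=u$, then $A_G^{-1}<0$. In these cases we are done. So let $m\ge2$, $|K|>u$ and $|I|<v-1$.

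Suppose $A_G$ is semipositive. The cone $\Gamma=\{z:z\ge0,\ A_Gz\ge0\}$ is pointed and has dimension $m$, so it has at least $m$ facets. The matrix $A_G$ is nonsingular with nonzero diagonal. Hence two of the forms $z_i$, $(A_Gz)_j$ can be proportional only if they carry the same index.

Consider a relative interior point of a facet of $\Gamma$ defined by $z_i=0$ or by $(A_Gz)_i=0$. At this point all forms with index different from $i$ are positive. In the first case the matrix of $G^i_-$ is therefore semipositive. By induction $G^i_-$ is not inside $B$, and by Lemma 3.5(i) it is not high, so it is low. In the second case $G^i_+$ is high, for the same reasons.

Let $a$ be the number of low lower facets of $G$, and $b$ the number of high upper facets. We have shown that $a+b\ge m$.

If $|I|\ge u$, then $a=0$. Otherwise $G^i_-$ is low only if $i$ lies in every witness. As $|K|>u$, Lemma 3.2 gives two distinct witnesses, so $a\le u-1-|I|<m$.

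If $|K|<v$, then $b=0$. Otherwise fix $I'\in G$ with $|I'|=v-1$ and $A_{[I',K]}<0$. The facet $G^i_+$ is high only if $i\notin I'$, so $b\le|K|-v+1<m$.

Thus $a$ and $b$ are both positive, and $a+b\le m-(v-u)<m$. This is a contradiction. □

## 4. The $Q$-property

We now combine the blocks. In the first two lemmas $\epsilon$ is admissible.

LEMMA 4.1. *Let the block $B=\{u,\dots,v\}$ precede the block $B'=\{u',\dots,v'\}$. Every face is high for $B$ or low for $B'$.*

PROOF. Let $G=[I,K]$ be a counterexample of least dimension. Then $|I|\le v-1$ and $|K|\ge u'$, so $\dim G\ge2$.

By Lemma 3.5(i), no lower facet is high for $B$, so all of them are low for $B'$. The only possible witness for $B'$ is then $K$, whence $A_G^{-1}<0$. The mirror argument gives $A_G<0$. A product of two negative matrices of order at least two is not the identity. □

LEMMA 4.2. *Let $G=[I,K]$ have positive dimension and be inside no block. Then some facet of $G$ is high and low for exactly the same blocks as $G$.*

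PROOF. By Lemmas 4.1 and 3.5(ii), the blocks for which $G$ is high precede those for which it is low. If there is none of the first kind, any lower facet will do. If there is none of the second kind, any upper facet will do.

Otherwise let $B=\{u,\dots,v\}$ be the last block of the first kind and $B'=\{u',\dots,v'\}$ the next block. By Lemmas 3.5 and 4.1, it suffices to find a lower facet that is high for $B$ or an upper facet that is low for $B'$.

Suppose no lower facet is high for $B$. Then $|I|<v$, and we claim that

$$|I|+|K|\le2v.\tag{4.1}$$

If $B$ is long, the mirror image of Lemma 3.2 gives $K'\in G$ with $|K'|=v+1$ and $A_{[I,K']}^{-1}>0$. It also shows that $[I,K']$ is high. Lemma 3.5(i) then forces $K'=K$, and (4.1) follows.

If $B$ is short, use the function $g$ of Lemma 3.4 and fix $i\in D(G)$. We have $g(G)=2$ and $g(G^i_-)\le1$. Choose $J_1,J_2\in G$ of cardinality $v$ as follows, and put $H=[I,J_1\cup J_2]$.

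*Case (i):* $g(G^i_-)=0$. Let $J_1,J_2$ be the bases of the two extra solutions of $(G,G^i_-)$ with label $B$. By Lemmas 2.3(ii) and 3.4 they give two distinct extra solutions of $(H,H^i_-)$ with this label. So $g(H)=2$.

*Case (ii):* $g(G^i_-)=1$. Let $J_1$ be the basis of the one such solution, and let $J_2$ be a witness for $G^i_-$. Then $g(H^i_-)\ge1$ because of $J_2$, and $g(H)>g(H^i_-)$ because of $J_1$. Again $g(H)=2$.

In both cases $H$ is high, so $H=G$ by Lemma 3.5(i). Hence $|K|=|J_1\cup J_2|\le2v-|I|$, which is (4.1).

If also no upper facet is low for $B'$, the mirror image of (4.1) gives $|I|+|K|\ge2u'-2$. This is impossible, since $u'\ge v+3$. □

For a block $B=\{u,\dots,v\}$ define

$$\mathcal L_B=\{K\subseteq V:\ |K|=u,\ A_{KK}^{-1}<0\},\qquad \mathcal L^*_B=\{I\subseteq V:\ |I|=v-1,\ A/I<0\}.$$

The face $[\emptyset,V]$ is low for $B$ exactly when $\mathcal L_B$ is empty, and high exactly when $\mathcal L_B^*$ is empty.

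THEOREM 4.1. *Let $A$ have an admissible sign sequence $\epsilon$.*

(i) *If $\mathcal L_B$ and $\mathcal L_B^*$ are both nonempty for some block $B$, then $A\notin Q$ and $\deg A=0$.*

(ii) *Otherwise there is a vector $d$ such that LCP$(d,A)$ has exactly one solution, and this solution is nondegenerate. In this case $A\in Q$ and $\deg A=\epsilon_v$. Here $v$ is the largest change lying in a block $B$ with $\mathcal L_B^*$ empty, and $v=0$ if there is no such block.*

PROOF. (i) We show by induction on dimension that $A_G\notin Q$ for every face $G=[I,K]$ of positive dimension inside $B$. For a long block this follows from Lemma 3.6.

Let $B=\{u\}$, so that $|I|<u\le|K|$. No lower facet is high for $B$. If all of them are low, then $K$ is the only possible witness. Then $A_G^{-1}<0$, and $A_G$ is not semipositive.

Otherwise some lower facet $F$ is inside $B$. It has positive dimension, since no vertex is inside a short block. By Lemma 3.4, $(G,F)$ has no extra solution with label $B$. By Lemma 4.1, both $G$ and $F$ are high for all earlier blocks and low for all later ones. Lemma 3.5(iii) therefore excludes every other label. By induction $\mathcal B_F(p)$ is empty for some $p$, and Lemma 2.3(iv) gives $A_G\notin Q$.

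(ii) Starting from $[\emptyset,V]$, apply Lemma 4.2 repeatedly until a vertex $[J,J]$ is reached. By Lemma 3.5(iii), no step has an extra solution. Applying Lemma 2.3(iv) along this chain in reverse gives a vector $d$ whose only basis is $J$. Hence $\deg A=\epsilon_{|J|}\ne0$, and $A\in Q$.

The vertex is high and low for the same blocks as $[\emptyset,V]$. So $|J|\ge v$, and $|J|$ is smaller than every change greater than $v$. Thus $\epsilon_{|J|}=\epsilon_v$. □

The families $\mathcal L_B$ and $\mathcal L^*_B$ are unchanged by transposition, which gives the following.

COROLLARY 4.1. *If $A$ has an admissible sign sequence, then $\deg A=\deg A^T$, and $A\in Q$ if and only if $A^T\in Q$.*

To show that admissibility is necessary, we need one example and a way of enlarging it.

EXAMPLE 4.1. For $n\ge3$, let $M$ have entries $m_{ij}=3(i-j)^2-1$. It is symmetric and has rank at most three. Its principal minors of orders one and two are negative. Those of order three have the form $-1+a^2+b^2+c^2+2abc$ with $a,b,c\ge2$, and are positive. By interlacing, every principal submatrix of order at least three has exactly two negative eigenvalues.

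Add a small $\eta>0$ to the diagonal. The resulting matrix $A$ has sign sequence $(+,-,-,+,\dots,+)$. For $|J|\ge2$ the column sums of $A_{JJ}$ are positive, so $J$ is not a basis for any $q>0$. The empty set and the $n$ singletons are bases of nondegenerate solutions. Hence $\deg A=1-n$.

The next construction is modelled on lexicographic extension of oriented matroids.

LEMMA 4.3. *Let $M$ have sign sequence $(\epsilon_0,\dots,\epsilon_n)$ with $n\ge1$, and let $\epsilon_{n+1}=\pm1$. There is a matrix $A$ with sign sequence $(\epsilon_0,\dots,\epsilon_{n+1})$ and $\deg A=\deg M$.*

PROOF. Let $x=(\eta,\eta^2,\dots,\eta^n)^T$ with $\eta>0$, and put

$$A=\begin{bmatrix}M&Mx\\x^TM&x^TMx+\theta\end{bmatrix}.$$

For $J\subseteq V$, the principal minor on $J\cup\{n+1\}$ is

$$\det M_{JJ}\,\big(\theta+x_{\bar J}^T(M/J)x_{\bar J}\big).$$

Fix $\eta$ so small that, for each $J\ne V$, the quadratic term has the sign of the first diagonal entry of $M/J$. This sign is $\epsilon_{|J|}\epsilon_{|J|+1}$. Then $A$ has the required sequence for all sufficiently small $\theta$ of sign $\epsilon_n\epsilon_{n+1}$.

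An extra solution of LCP$(e_{n+1},A)$ has $z_{n+1}>0$. Dividing by $z_{n+1}$ gives a solution $(w',z')$ of LCP$(Mx,M)$ with $x^Tw'+\theta<0$. That problem does not depend on $\theta$ and has finitely many solutions. Each has $w'=M(x+z')\ne0$, and so $x^Tw'>0$. For small $|\theta|$ there is thus no extra solution, and $\deg A=\deg M$. □

THEOREM 4.2. *For a sign sequence $\epsilon$, the following are equivalent.*

(i) *$\epsilon$ is admissible.*

(ii) *Every $Q$-matrix $A$ with sign sequence $\epsilon$ has a vector $d$ for which LCP$(d,A)$ has exactly one solution, and this solution is nondegenerate.*

(iii) *A matrix with sign sequence $\epsilon$ is in $Q$ if and only if its degree is $\pm1$.*

(iv) *Every matrix with sign sequence $\epsilon$ has degree $-1$, $0$ or $1$.*

PROOF. By Theorem 4.1, (i) implies the other statements.

Suppose (i) fails, so that $t$ and $t+2$ are changes and $t+1$ is not. Start with Example 4.1 in order three, which has changes $1,3$ and degree $-2$. By Lemma 4.3, enlarge it to order $n-t+1$ so that its changes are the numbers $s-t+1$, with $s\ge t$ a change of $\epsilon$. The inverse of this matrix has the changes $n+1-s$ for the same $s$.

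Enlarge that inverse to order $n$ so that its changes are the numbers $n+1-s$ for all changes $s$ of $\epsilon$, and invert again. The result has sign sequence $\epsilon$ and degree $\pm2$. It is a $Q$-matrix that violates (ii), (iii) and (iv). □

REMARK 4.1. The same construction can start from the matrices $(1)$ and $(-1)$, of degrees 1 and 0. So every admissible sequence that is neither constant nor alternating is realized under both alternatives of Theorem 4.1.

## 5. Exact order matrices

Let $A$ have exact order $k$, where $1\le k<n$. The remaining values $k=0$ and $k=n$ give only $P$- and $N$-matrices. Put

$$\mathcal L=\{K:\ |K|=n-k+1,\ A_{KK}^{-1}<0\},\qquad \mathcal L^*=\{I:\ |I|=n-k,\ A/I<0\}.$$

Theorem 4.1 specializes as follows.

COROLLARY 5.1. (i) *A $P$-matrix of exact order $k$ is in $Q$ if and only if $\mathcal L$ or $\mathcal L^*$ is empty.*

(ii) *An $N$-matrix of exact order $k$ with $n\ge k+3$ is in $Q$ if and only if it is not negative and $\mathcal L$ or $\mathcal L^*$ is empty.*

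(iii) *An $N$-matrix of exact order $k$ with $n=k+1$ is in $Q$ if and only if $\mathcal L^*$ is empty.*

*In each case the degree is $\pm1$ for $Q$-matrices and $0$ otherwise.*

For $n\ge k+3$, the last sentence is the theorem of Sridhar (1996). For $k=2$ and $n\ge5$, the family $\mathcal L$ corresponds to the set $L$ in Theorem 4.9 of Mohan, Parthasarathy and Sridhar (1994).

In the one remaining case the degree is unbounded as $n$ grows, but it still decides the $Q$-property.

THEOREM 5.1. *Let $A$ be an $N$-matrix of exact order $n-2$, with $n\ge3$. Then $1-n\le\deg A\le1$, and the lower bound is attained for every $n$. Moreover, $A\in Q$ if and only if $\deg A\ne0$.*

PROOF. The changes are 1 and 3. By Lemma 2.3(i), every extra solution is nondegenerate.

For a face $[\emptyset,K]$ and its lower facet in direction $i$, an extra solution has basis $\{i\}$ and index $-1$, or a basis of cardinality three and index $+1$. So adding an index to a principal submatrix lowers its degree by at most one. A negative scalar has degree 0, and hence $\deg A\ge1-n$. Example 4.1 attains this bound.

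The minors of orders one and two are negative, so $a_{ij}a_{ji}>0$ for all $i,j$. If a column of $A$ is nonpositive, the corresponding row is negative. Then $A\notin Q$ and $\deg A=0$.

Assume now that no column is nonpositive, and let $G=[\emptyset,V]$. By Lemma 2.3(i) and (iii), each extra solution of $(G,G^i_+)$ has a basis of cardinality two and index $-1$. If $b_i$ is their number, then

$$\deg A=-\deg(A/\{i\})-b_i.\tag{5.1}$$

The matrix $A/\{i\}$ has the admissible sequence $(+,+,-,\dots,-)$, so its degree is $0$ or $\pm1$. This gives $\deg A\le1$.

Let $\deg A=0$. If $b_i=0$ for some $i$, then $A/\{i\}$ has degree 0 and is not in $Q$, by Theorem 4.1. Lemma 2.3(iv) gives $A\notin Q$.

Otherwise (5.1) shows that every $A/\{j\}$ has degree $-1$. Take a basis $J$ of an extra solution of $(G,G^i_+)$, and take $j\in J$. By Lemma 2.3(ii), the full face of the matrix $A/\{j\}$ has an extra solution for an upper facet. But by Theorem 4.1 that face is high for the only block of $A/\{j\}$. This contradicts Lemma 3.5(i) and (iii). □

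COROLLARY 5.2. *For all $n$ and $k$, an $n\times n$ matrix of exact order $k$ is in $Q$ if and only if its degree is nonzero.*

There are $Q$-matrices of degree zero (Howe 1983). The next example shows that one can have a sign sequence, and can miss being of exact order only through the sign of its determinant.

EXAMPLE 5.1. Let

$$A=\begin{bmatrix}R&r\\r^T&-1\end{bmatrix},\qquad R=\begin{bmatrix}-1&-2&7&-2\\-2&-1&-2&7\\7&-2&-1&-2\\-2&7&-2&-1\end{bmatrix},\qquad r=\begin{bmatrix}2\\8\\2\\8\end{bmatrix}.$$

The principal minors of orders one and two are negative. Those of order three take the values $7,112,1072$, those of order four take the values $80,1280,3920$, and $\det A=-69888$. The sign sequence is $(+,-,-,+,+,-)$.

Note that $R+rr^T>0$. Also $80R^{-1}$ is the circulant with first row $(7,8,17,8)$. Thus LCP$(e,R^{-1})$ has only the trivial solution, and $\deg R=\deg R^{-1}=1$.

Write $z=(y,z_5)$ and let $q>0$ be nondegenerate. A solution with $z_5>0$ has $z_5>r^Ty$, and so

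$$0\ge y^T(Ry+rz_5)\ge y^T(R+rr^T)y.$$

This forces $y=0$ and gives one solution, of index $-1$. The solutions with $z_5=0$ are those of the subproblem for $R$. Hence $\deg A=0$.

We show that $A\in Q$ by the mountain pass argument of Ambrosetti and Rabinowitz (1973). Suppose LCP$(q,A)$ has no solution. Put $f(z)=\frac12z^TAz+q^Tz$ and $\phi(z)=\min(z,q+Az)$. The function $\|\phi\|_\infty$ is piecewise affine with finitely many pieces and has no zero, so it is at least some $c>0$ on $R^5_+$.

The flow $\dot z=-\phi(z)$ is defined for all time. It preserves $R^5_+$, because $\dot z_i\ge-z_i$. Along it,

$$\dot f=-(q+Az)^T\phi(z)\le-\|\phi(z)\|_2^2\le-c^2.$$

On $\Sigma=\{z\ge0:z_5=r^Ty\}$ we have $z^TAz=y^T(R+rr^T)y$, so $f$ has a finite lower bound $\mu$ there. For large $\lambda$, the points $\lambda e_1$ and $\lambda e_5$ satisfy $f<\mu$ and lie on opposite sides of $\Sigma$. Their trajectories therefore never meet $\Sigma$. After a long enough time, the flow carries the segment between them to a path on which $f<\mu$. This path must cross $\Sigma$, a contradiction.

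## 6. Algorithms and concluding remarks

For a block $\{u,\dots,v\}$, the test of Theorem 4.1 inspects $\binom nu$ inverses and $\binom n{v-1}$ Schur complements. In particular, the criteria of Corollary 5.1 can be checked in polynomial time for rational matrices when $k$ or $n-k$ is fixed.

The vector $d$ of Theorem 4.1 also provides a start for Lemke's algorithm.

THEOREM 6.1. *Let $A\in Q$ have an admissible sign sequence. There are a principal pivot transform $\bar A$ of $A$ and a covering vector $\bar d>0$ with which Lemke's algorithm, with lexicographic resolution of degeneracy, solves LCP$(\bar q,\bar A)$ for every $\bar q$. It thereby solves LCP$(q,A)$ for every $q$.*

PROOF. Let $C$ be the complementary basis matrix of the unique solution of LCP$(d,A)$. Let $\bar A$ be the corresponding transform, and put $\bar d=C^{-1}d>0$. Then LCP$(q,A)$ is equivalent to LCP$(C^{-1}q,\bar A)$.

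For every $\lambda\ge0$, the only solution of LCP$(\lambda\bar d,\bar A)$ has $z=0$. For $\lambda=0$ this holds because the principal minors are nonzero. Termination on a secondary ray would give a solution of one of these problems with $z\ne0$ (Cottle, Pang and Stone 1992, §4.4). So the algorithm ends with a solution. □

We claim no polynomial bound on the number of pivots, and we have not treated matrices with vanishing principal minors. For inadmissible sequences, the weaker statement that $A\in Q$ exactly when $\deg A\ne0$ sometimes holds (Theorem 5.1) and sometimes fails (Example 5.1). We do not know a description of all the sequences for which it holds.
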